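\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sign}{sign}

\title{Private Deep Network Learning:\\ Input Sparsity Is Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
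Language models and recommender systems read a few active features out of a huge vocabulary. This sparsity is known to help differentially private (DP) optimization of convex objectives, and the search for stationary points. We study its effect on the prediction risk of deep networks.

We first show that any architecture built on an embedding table can be learned with pure $\eps$-DP at $\tO(\sqrt{s/\eps})$ times its Rademacher complexity, where $s$ is the number of tokens in an input. The overhead does not depend on the vocabulary, the width or the depth.

Our main result is that sparsity is also necessary, even under $(\eps,\delta)$-DP. Depth-$L$ ReLU networks of unit path norm on the Euclidean ball have non-private excess risk $O(\sqrt{L/n})$. We prove that every private learner has excess risk $\Omega(\min\{2^L,s,n\eps\}^{c}/\sqrt{n\eps})$ for a constant $c>0$. For $L=n^{o(1)}$, the rate $n^{-1/2+o(1)}$ is privately attainable if and only if $\min\{L,\log s\}=o(\log n)$. On dense binary inputs the gap is larger still: $n^{-1/2+o(1)}$ without privacy, against $n^{-o(1)}$ with it.
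\end{abstract}

\section{Introduction}

A trained network can reveal the records it was trained on. Differential privacy (DP)~\cite{DMNS06} limits this leakage, but private models tend to be less accurate than non-private ones. We ask how much of the loss is inherent, for the following problem.

\paragraph{Private learning:} We are given a dataset $D=\{(x_i,y_i)\}_{i=1}^n$ of independent records from an unknown distribution $P$, a class $\cF$ of real-valued predictors, and a loss $\ell$ that is $1$-Lipschitz in its first argument. The goal is to output, under DP, a predictor $\hat f$ with small excess risk
\[
\E\,R(\hat f;P)-\inf_{f\in\cF}R(f;P),\qquad\text{where } R(f;P)=\E_{(x,y)\sim P}\,\ell(f(x),y).
\]
The predictor need not belong to $\cF$.

\medskip
Without privacy, norm-bounded networks of depth $L$ have excess risk $O(\sqrt{L/n})$, whatever their width and input dimension~\cite{GRS18}. With privacy much less is known.

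Zhang, Mironov and Hejazinia~\cite{ZMH21} pointed out that the wide networks used in practice have very sparse inputs, and asked whether this can make private deep learning more accurate. Their theorems, and the later ones of Ghazi et al.~\cite{GGK24}, concern convex objectives and the gradient norm of non-convex ones. Such results do not bound the excess risk of a network. Nor do they show that good predictions require sparsity, since linear predictors have dimension-free private rates on dense inputs too~\cite{JT14,ABG22}.

This leaves a basic question open: \textbf{does input sparsity change the accuracy that private deep learning can reach?}

We prove that it does, and that the reason is depth. Our results are as follows.

\begin{enumerate}
\item Every class that is closed under renaming tokens can be learned with $\eps$-DP at $\tO(\sqrt{s/\eps})$ times its Rademacher complexity, when inputs consist of $s$ tokens. For norm-bounded networks this gives $\tO(\sqrt{sL/(n\eps)})$, in any dimension (Section~\ref{sec:upper}).

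\item For the same networks, every $(\eps,\delta)$-DP learner has excess risk $\Omega(\min\{2^L,s,n\eps\}^c/\sqrt{n\eps})$. On dense inputs, privacy therefore turns the dependence on depth from polynomial to exponential (Section~\ref{sec:lower}).

\item These bounds, with an upper bound for shallow networks, determine when privacy preserves the non-private exponent. For $L=n^{o(1)}$, it does so exactly when the network is shallow, $L=o(\log n)$, or the input is sparse, $s=n^{o(1)}$ (Corollary~\ref{cor:main}).

\item For $\ell_1$-bounded networks on dense binary inputs, we give a regime where the non-private excess risk is $n^{-1/2+o(1)}$ and no $(\eps,\delta)$-DP learner achieves any polynomial rate (Section~\ref{sec:lower}).
\end{enumerate}

The lower bounds hold for all learners, with no restriction on running time or on the form of the output. They allow $\delta$ as large as $\eps^2/(100n)$.

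\section{Related work}

\subsection{DP neural networks}
The standard training method is DP-SGD~\cite{ACG16}. Variants that keep the updates of an embedding table sparse appear in~\cite{ZMH21,GHK23}. The closest earlier risk bound is that of Bassily, Mohri and Suresh~\cite{BMS22a}, who use random projections to obtain margin guarantees independent of the input dimension. Their bound grows with the size of the network; see also~\cite{BMS22b}. Our network classes and the non-private baseline come from~\cite{NTS15,GRS18}.

\subsection{DP ERM with sparse gradients}
Under a sparsity assumption on blocks of the dataset, \cite{ZMH21} obtains gradient norm about $n^{-1/4}$, with polylogarithmic dependence on the dimension. Assuming only that each gradient is $s$-sparse, \cite{GGK24} obtains a similar stationarity rate, and the nearly optimal convex rate $s^{1/4}/\sqrt{n\eps}$ up to logarithms. We compete with the globally best network instead, at the price of inefficient algorithms.

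\subsection{DP sample complexity}
On a finite domain $\cX$, binary classes can be learned privately with overhead $\log|\cX|$~\cite{KLN11}. Pure private classification is characterized by probabilistic representations~\cite{BNS19}, or equivalently by one-way communication~\cite{FX15}. Our sketches are a real-valued version of this notion. A single use of the exponential mechanism, as in those papers, would give the rate $n^{-1/3}$ here. We work at many scales, in the spirit of the chaining mechanism of~\cite{BBNS19}. The sketches use feature hashing~\cite{WDL09}, a minimax argument as in~\cite{MY16}, and multilevel Monte Carlo~\cite{Gil08}.

Communication lower bounds do not transfer to $(\eps,\delta)$-DP in general. The generic lower bound there is only the iterated logarithm of the Littlestone dimension~\cite{ALMM19}. Stronger separations were recently proved for combinatorial classes designed for the purpose~\cite{ST26,RG26}. Ours concern standard networks. We convert approximate privacy into an information bound by a Gaussian score computation related to fingerprinting~\cite{DSS15,CWZ21}. We also use the augmented index argument~\cite{MNSW98}, and the idea that detecting a correlation $\eta$ costs $1/\eta^2$ bits of communication~\cite{HLPS19}.

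\section{Preliminaries}

Throughout, $n\ge2$ and $0<\eps\le1$. Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $c,C$ are positive absolute constants. The notation $\tO$ never hides a dependence on the dimension or vocabulary size $p$.

\subsection{Privacy preliminaries}

\begin{definition}[\cite{DMNS06}]
An algorithm $\cA$ is $(\eps,\delta)$-DP if $\Pr[\cA(D)\in S]\le e^\eps\Pr[\cA(D')\in S]+\delta$ for all events $S$ and all datasets $D,D'$ that differ in one record. When $\delta=0$ we call it $\eps$-DP.
\end{definition}

Privacy is preserved by post-processing, and pure privacy parameters add under adaptive composition.

\begin{lemma}[Exponential mechanism~\cite{MT07}]\label{lem:em}
Let $\cG$ be finite, and suppose that each score $q(g;D)$ changes by at most $\Delta$ when one record changes. Sampling $g$ with probability proportional to $\exp(-\eps q(g;D)/(2\Delta))$ is $\eps$-DP, and $\E\,q(g;D)\le\min_{g'}q(g';D)+2\Delta\log|\cG|/\eps$.
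\end{lemma}

\subsection{Learning preliminaries}

We write $R(f;D)$ for the empirical risk. With independent uniform signs $\xi_i$, the Rademacher complexity is
\[
\Rad_n(\cF)=\sup_{x_1,\dots,x_n}\E\sup_{f\in\cF}\frac1n\sum_{i=1}^n\xi_if(x_i).
\]
By symmetrization and contraction, $\E\sup_{f}(R(f;P)-R(f;D))\le2\Rad_n(\cF)$. So non-private empirical risk minimization (ERM) has excess risk at most $2\Rad_n(\cF)$.

\begin{definition}
Let $\sigma(t)=\max\{t,0\}$. On the unit ball of $\RR^p$, define
\[
\cF_1=\{x\mapsto\langle w,x\rangle:\|w\|\le1\},\qquad
\cF_{l+1}=\Big\{\sum_ia_i\,\sigma\circ f_i:\ f_i\in\cF_l,\ \sum_i|a_i|\le1\Big\},
\]
where the sums have any finite length. On $\{0,1\}^p$, define $\cB_l$ in the same way, starting from $\|w\|_1\le1$.
\end{definition}

These are the ReLU networks of depth $l$, unit path norm and unlimited width~\cite{NTS15}. Their values lie in $[-1,1]$, and members of $\cF_l$ are $1$-Lipschitz.

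\begin{lemma}[\cite{GRS18}]\label{lem:rad}
$\Rad_n(\cF_L)\le3\sqrt{L/n}$ and $\Rad_n(\cB_L)\le2\sqrt{(L+1+\log p)/n}$.
\end{lemma}

The second bound is Theorem~2 of~\cite{GRS18}. The first follows from the same argument, which we recall in Appendix~\ref{app:rad}.

\subsection{Gaussian preliminaries}

For a random variable $g\ge0$, let $\Ent(g)=\E[g\log g]-\E g\log\E g$. Mutual information is denoted by $I$.

\begin{lemma}[\cite{Gro75,Tal96,BGL14}]\label{lem:gauss}
Let $Z$ be a standard Gaussian vector, in any dimension.
\begin{enumerate}
\item[(a)] For smooth $g>0$, $\Ent(g(Z))\le\frac12\E[\|\nabla g(Z)\|^2/g(Z)]$.
\item[(b)] Any random vector $W$ can be coupled with $Z$ so that $\E\|W-Z\|^2\le2\,\mathrm{KL}(W\|Z)$. Comparing means gives $\|\E[g(Z)Z]\|^2\le2\,\E[g(Z)]\Ent(g(Z))$ for bounded $g\ge0$.
\item[(c)] If $Z'$ is a standard Gaussian vector independent of $(U,Z)$ and $\rho\in[0,1]$, then $I(U;\rho Z+\sqrt{1-\rho^2}Z')\le\rho^2I(U;Z)$.
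\end{enumerate}
\end{lemma}

Part (c) is the decay of relative entropy along the Ornstein--Uhlenbeck semigroup, applied to the law of $Z$ given $U$.

\section{Private learning from sparse inputs}\label{sec:upper}

Section~\ref{sec:chain} gives a private learner for any class whose members have short randomized descriptions. Section~\ref{sec:sketch} constructs such descriptions from sparsity.

\subsection{Private ERM with sketches}\label{sec:chain}

Let $\cF$ be a class of functions $\cX\to[-1,1]$.

\begin{definition}
An \emph{$r$-sketch of length $H$} consists of a random seed, a randomized encoder that maps the seed and $f\in\cF$ to one of at most $2^H$ messages, and a decoder that maps the seed and the message to a function $\hat f$. We require $\E|\hat f(x)-f(x)|\le r$ for all $f\in\cF$ and $x\in\cX$.
\end{definition}

We assume that, for some $K\ge1$,
\begin{equation}\label{eq:sketch}
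\cF\text{ has an $r$-sketch of length }K/r^2\text{ whenever }\sqrt{K/n}\le r\le1.
\end{equation}
Algorithm~\ref{alg} chooses a predictor from coarse to fine. Finer scales have more candidates. However, these candidates are uniformly close to each other, so comparing them has lower sensitivity.

\begin{algorithm}[Private multiscale ERM]\label{alg}
Let $r_j=2^{-j}$, and let $J$ be the largest integer with $r_J\ge4\sqrt{K/(n\eps)}$. If $J<1$, output $0$. Otherwise let $\kappa=2\lceil12\log n\rceil+1$.
\begin{enumerate}
\item For each $j\in[J]$, draw $\kappa$ independent seeds of the $(r_j/4)$-sketch. Let $\cG_j$ contain every pointwise median of $\kappa$ decoded functions, one for each seed.
\item To each path $(g_1,\dots,g_J)\in\cG_1\times\dots\times\cG_J$ attach functions $h_0,\dots,h_J$. Here $h_0=0$, and $h_j(x)$ is $g_j(x)$ clipped to $[h_{j-1}(x)-3r_j,\,h_{j-1}(x)+3r_j]$.
\item For $j=1,\dots,J$, select $g_j\in\cG_j$ by the exponential mechanism with privacy parameter $\eps/J$, sensitivity $12r_j/n$, and score
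\[
q_j(g_j)=\min_{g_{j+1},\dots,g_J}R(h_J;D)-R(h_{j-1};D).
\]
\item Output $h_J$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Privacy]\label{thm:priv}
Algorithm~\ref{alg} is $\eps$-DP.
\end{theorem}

\begin{proof}
The seeds do not depend on the data. Given $g_1,\dots,g_{j-1}$, every continuation satisfies $\|h_J-h_{j-1}\|_\infty\le\sum_{i\ge j}3r_i\le6r_j$. Each record therefore contributes at most $6r_j/n$ in absolute value to $R(h_J;D)-R(h_{j-1};D)$. So $q_j$ has sensitivity at most $12r_j/n$. Apply Lemma~\ref{lem:em} and composition.
\end{proof}

\begin{theorem}[Utility]\label{thm:util}
Under~\eqref{eq:sketch}, Algorithm~\ref{alg} has excess risk $O\big(\log^2n\,\sqrt{K/(n\eps)}\big)$. The same bound holds for its expected excess empirical risk on any dataset.
\end{theorem}

\begin{proof}
The claim is trivial if $J<1$. Otherwise $J=O(\log n)$, $r_J=\Theta(\sqrt{K/(n\eps)})$, and $\log|\cG_j|\le H_j:=16\kappa K4^j$.

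Fix $f\in\cF$, and consider the path obtained by encoding $f$ independently under every seed. Fix $x$. By Markov's inequality, each decoded value at level $j$ is within $r_j$ of $f(x)$ with probability at least $3/4$. By Hoeffding's inequality, their median is within $r_j$ except with probability $n^{-3}$. If this holds at every level, then by induction no clipping occurs at $x$. Since $|h_J|\le3$ always,
\[
\E|h_J(x)-f(x)|\le r_J+4Jn^{-3}.
\]
Thus the best path has expected empirical risk at most $R(f;D)+r_J+4Jn^{-3}$.

By Lemma~\ref{lem:em}, round $j$ raises the empirical risk of the best remaining path by at most $24Jr_jH_j/(n\eps)$ in expectation. These terms sum to $O(J\kappa K2^J/(n\eps))$, which proves the empirical bound.

For the population bound, condition on the seeds and write
\[
\ell(h_J(x),y)-\ell(0,y)=\sum_{j=1}^J\big[\ell(h_j(x),y)-\ell(h_{j-1}(x),y)\big].
\]
The $j$th term is bounded by $3r_j$ and ranges over at most $e^{2H_j}$ functions. The largest gap between its population and empirical means thus has expectation at most $6r_j\sqrt{H_j/n}=O(\sqrt{\kappa K/n})$. Sum over $j$ and use $\E R(f;D)=R(f;P)$.
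\end{proof}

\subsection{Sparse inputs give short sketches}\label{sec:sketch}

Let $\cX=([p]\times\Sigma)^s$. An input is a list of $s$ tokens from a vocabulary $[p]$, each with an attribute from a finite set $\Sigma$. A map on $[p]$ acts on $\cX$ by renaming tokens. We call $\cF$ \emph{symmetric} if $f\circ\pi\in\cF$ for every $f\in\cF$ and every permutation $\pi$ of $[p]$.

For example, consider models that look up one row of an embedding table per token and feed the rows to an arbitrary network. They form a symmetric class as long as the constraint on the table ignores the order of its rows.

\begin{theorem}\label{thm:sym}
Every symmetric class $\cF\subseteq[-1,1]^{\cX}$ has an $\eps$-DP learner with excess risk
\[
O\left(\log^2n\,\sqrt{\frac{s\log(ns|\Sigma|)}{\eps}}\,\Big(\Rad_n(\cF)+\frac1{\sqrt n}\Big)\right).
\]
\end{theorem}

\begin{proof}
We describe $f$ by $m\le n$ labelled examples with hashed tokens.

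Let $q=m^3s^2$. The seed is a uniformly random map $\psi\colon[p]\to[q]\subseteq[p]$ if $p>q$, and the identity otherwise. The encoder picks $x_1,\dots,x_m\in\cX$ in a way specified below. It sends the pairs $(\psi(x_i),v_i)$, where $v_i$ is the multiple of $1/m$ nearest to $f(x_i)$. This takes $m\lambda$ bits, with $\lambda=O(s\log(ns|\Sigma|))$. The decoder uses a fixed rule to pick $g\in\cF$ that minimizes $\frac1m\sum_i|g(\psi(x_i))-v_i|$ up to $1/m$, and returns $g\circ\psi$.

Suppose first that $x_1,\dots,x_m,x$ are independent draws from some distribution $\mu$. Except with probability $(ms)^2/(2q)=1/(2m)$, the map $\psi$ is injective on the tokens of $x_1,\dots,x_m$. It then agrees on them with a permutation $\pi$, and $f\circ\pi^{-1}\in\cF$ has empirical error at most $1/(2m)$. Hence the expected empirical error of $g$ is at most $5/(2m)$. Given $\psi$, the transmitted pairs are i.i.d. The generalization bound for the absolute loss, together with the rounding error, gives
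\begin{equation}\label{eq:hash}
\E|g(\psi(x))-f(x)|\le2\Rad_m(\cF)+3/m.
\end{equation}

Now consider the finite game in which one player picks $(x_1,\dots,x_m)$, the other picks $x$, and the payoff is $\E_\psi|g(\psi(x))-f(x)|$. We have just answered every mixed strategy $\mu$ of the second player. By the minimax theorem, some distribution of $(x_1,\dots,x_m)$, depending only on $f$, satisfies~\eqref{eq:hash} for every fixed $x$. The encoder uses this distribution.

It remains to compare $\Rad_m$ with $\Rad_n$. Repeat each of $m$ points $k=\lfloor n/m\rfloor$ times. A sum of $k$ signs has mean absolute value at least $\sqrt{k/2}$, so Jensen's inequality gives
\[
n\Rad_n\ge km\Rad_{km}\ge\sqrt{k/2}\;m\Rad_m\ge\tfrac12\sqrt{nm}\;\Rad_m.
\]
With $B=1+\sqrt n\,\Rad_n$, the error in~\eqref{eq:hash} is therefore at most $4B/\sqrt m$. Put $K=17B^2\lambda$ and $m=\lceil16B^2/r^2\rceil$. Then $m\le n$ whenever $\sqrt{K/n}\le r\le1$, so~\eqref{eq:sketch} holds. Apply Theorems~\ref{thm:priv} and~\ref{thm:util}.
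\end{proof}

\paragraph{Remark I:} Under pure DP, the factor $\sqrt{s/\eps}$ is optimal up to logarithms. Take $\Sigma=\{0,1\}$ and consider thresholds on the $s$-bit integer spelled by the attributes. This class has $\Rad_n=O(n^{-1/2})$, but needs $\Omega(s/\eps)$ records for small constant error~\cite{FX15}.

\medskip
We now specialize to networks. The second term below uses no sparsity. We include it to locate the depth at which sparsity starts to matter.

\begin{theorem}\label{thm:net}
On $s$-sparse inputs in the unit ball of $\RR^p$, the class $\cF_L$ has an $\eps$-DP learner with excess risk
\[
O\left(\frac{\log^3n}{\sqrt{n\eps}}\cdot\min\left\{\sqrt{sL},\ \Big(C+\frac{C\log n}{L}\Big)^{L}\right\}\right).
\]
\end{theorem}

\begin{proof}
For the first term we may assume $s\le n$. Round the entries of each input toward zero to multiples of $1/(ns)$. This changes every $f\in\cF_L$ by at most $1/n$. Write the result as a list of $s$ index--value pairs, padded with zero values. Interpret a general list $((v_i,a_i))_i$ as the projection of $\sum_ia_ie_{v_i}$ onto the unit ball. Then $\cF_L$ is symmetric, and Theorem~\ref{thm:sym} and Lemma~\ref{lem:rad} apply.

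For the second term we use the next lemma, proved in Appendix~\ref{app:mlmc}.

\begin{lemma}\label{lem:mlmc}
For all $\theta,r\in(0,1]$, the class $\cF_L$ has an $r$-sketch of length $3(10^4/\theta^2)^{L-1}r^{-2-\theta}$.
\end{lemma}

Take $\theta=\min\{1,L/\log n\}$. Then $r^{-\theta}\le e^{L/2}$ for $r\ge n^{-1/2}$, so~\eqref{eq:sketch} holds with $K=(C+C\log n/L)^{2L}$.
\end{proof}

\section{The private cost of depth in neural networks}\label{sec:lower}

In this section the loss is $\ell(t,y)=|t-y|$, labels lie in $[0,1]$, and
\begin{equation}\label{eq:delta}
0\le\delta\le\eps^2/(100n).
\end{equation}

\begin{theorem}[Euclidean inputs]\label{thm:euc}
Suppose $\min\{2^L,s,n\eps\}\ge C$ and $p\ge n^2$. For every $(\eps,\delta)$-DP learner there is a distribution, with $s$-sparse inputs in the unit ball of $\RR^p$, on which its excess risk against $\cF_L$ is at least
\[
c\cdot\frac{\min\{2^L,\,s,\,n\eps\}^{c}}{\sqrt{n\eps}}.
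\]
\end{theorem}

Theorems~\ref{thm:net} and~\ref{thm:euc} together give our characterization.

\begin{corollary}\label{cor:main}
Fix $\eps$. Let $L,s,\delta$ depend on $n$, with $L=n^{o(1)}$ and $\delta$ as in~\eqref{eq:delta}. The minimax $(\eps,\delta)$-DP excess risk against $\cF_L$ on $s$-sparse inputs is at most $n^{-1/2+o(1)}$, uniformly in the dimension, if and only if
\[
\min\{L,\log s\}=o(\log n).
\]
Without privacy this rate holds for every $s$.
\end{corollary}

\begin{proof}
We have $\gamma\log(C+C/\gamma)\to0$ as $\gamma\to0$. So the minimum in Theorem~\ref{thm:net} is $n^{o(1)}$ when the condition holds. If it fails, then $\min\{2^L,s,n\eps\}\ge n^{\Omega(1)}$ along a subsequence, and Theorem~\ref{thm:euc} applies. The last claim follows from Lemma~\ref{lem:rad}.
\end{proof}

\begin{theorem}[Binary inputs]\label{thm:bin}
Let $n\eps\ge2$ and $\Lambda=\exp(C\sqrt{\log(n\eps)})$. Suppose $L\ge\Lambda$ and $\log p\ge\Lambda$. For every $(\eps,\delta)$-DP learner there is a distribution with inputs in $\{0,1\}^p$ on which its excess risk against $\cB_L$ is at least $1/\Lambda$.
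\end{theorem}

For constant $\eps$, take $L$ and $\log p$ of order $\Lambda=n^{o(1)}$. The private excess risk is then $n^{-o(1)}$, while Lemma~\ref{lem:rad} gives $n^{-1/2+o(1)}$ without privacy. If inputs have only $n^{o(1)}$ ones, Theorem~\ref{thm:sym} restores the rate $n^{-1/2+o(1)}$ under pure DP.

Both proofs hide a Gaussian parameter $W$ in the first layer. Section~\ref{sec:info} shows that a private learner extracts little information about $W$. Section~\ref{sec:code} builds a deep network of small norm that performs many different decoding tasks. Sections~\ref{sec:bin} and~\ref{sec:euc} show that each task needs its own share of information about $W$.

\subsection{Approximate privacy limits information}\label{sec:info}

With probability $\delta$, a private algorithm may publish an entire record, so the information in its output can grow with the dimension. The next lemma removes this effect by occasionally erasing the output.

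\begin{lemma}\label{lem:info}
Let $W,Z_1,\dots,Z_n$ be independent standard Gaussian vectors, let $A_1,\dots,A_n$ be fixed matrices, and let $x_i=A_iW+Z_i$. Let $M=\cA(x_1,\dots,x_n)$, where $\cA$ has finite range and is $(\eps,\delta)$-DP with~\eqref{eq:delta}. Then there is a random variable $\tM\in\{M,\bot\}$ with $\Pr[\tM=\bot]\le0.01$ and
\[
I(W;\tM)\le1+3\eps^2n\,\Big\|\sum_iA_i^\top A_i\Big\|.
\]
\end{lemma}

\begin{proof}
For $x=(x_1,\dots,x_n)$, let $\pi_o(x)=\Pr[\cA(x)=o]$. Let $\pi_{o,i}(x)$ be this probability after $x_i$ is replaced by $0$. Privacy gives, for every $x$ and $i$,
\[
\sum_o(\pi_o-e^\eps\pi_{o,i})_+\le\delta,\qquad\sum_o(e^{-\eps}\pi_{o,i}-\pi_o)_+\le\delta.
\]
Put $g_o=\min\{\pi_o,e^\eps\pi_{o,1},\dots,e^\eps\pi_{o,n}\}$, so that $\sum_o(\pi_o-g_o)\le n\delta$. When $M=o$, keep it with probability $g_o(x)/\pi_o(x)$, and otherwise set $\tM=\bot$. Then $\Pr[\tM=o\mid W,x]=g_o(x)$ and $\Pr[\tM=\bot]\le n\delta\le0.01$.

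Let $\E_i$ and $\Ent_i$ act on $Z_i$ alone. For any constant $a>0$,
\[
\Ent(g)\le\E[g\log(g/a)-g+a]\le a\,\E(g/a-1)^2.
\]
We apply this with $a=\pi_{o,i}$, which does not depend on $Z_i$. (If $a=0$, then $g_o=0$.) The ratio $t=g_o/\pi_{o,i}$ lies in $[0,e^\eps]$, where $(t-1)^2\le(e^\eps-1)^2+2(e^{-\eps}-t)_+$. Since $\sum_o\pi_{o,i}=1$,
\begin{equation}\label{eq:ent}
\sum_o\Ent_i(g_o)\le(e^\eps-1)^2+2\E_i\sum_o(e^{-\eps}\pi_{o,i}-g_o)_+\le(e-1)^2\eps^2+2(n+1)\delta\le3\eps^2.
\end{equation}

Let $P_o(W)=\E_Z\,g_o(x)$. As a Gaussian convolution, it is smooth and either positive or identically zero, and we discard the latter case. Its gradient is $\sum_iA_i^\top\E_Z[g_oZ_i]$. Lemma~\ref{lem:gauss}(b) in the variable $Z_i$, followed by Cauchy--Schwarz in the other variables, gives
\[
\|\E_Z[g_oZ_i]\|^2\le2P_o(W)\,\E_Z\Ent_i(g_o).
\]
Write $S=\|\sum_iA_i^\top A_i\|$. Then $\|\nabla P_o\|^2\le S\sum_i\|\E_Z[g_oZ_i]\|^2$, and Lemma~\ref{lem:gauss}(a) yields
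\[
\Ent(P_o(W))\le S\sum_i\E\Ent_i(g_o).
\]
Finally, $I(W;\tM)=\sum_o\Ent(P_o(W))+\Ent(\Pr[\tM=\bot\mid W])$. The last term is at most $1/e$, and~\eqref{eq:ent} bounds the sum by $3\eps^2nS$.
\end{proof}

In our applications, the matrices, their number and the algorithm depend on auxiliary randomness $\omega$ that is independent of $W$. Since $I(W;\tM)\le I(W;\tM\mid\omega)$, the lemma then holds with its right-hand side averaged over $\omega$.

\subsection{Deep networks decode at small norm}\label{sec:code}

Fix positive integers $m,k$. Let $\cT=(\{0,1\}^m)^k$ and $T=|\cT|=2^{mk}$. For $j\in[m]^k$, define the monomial
\[
\chi_j(t)=t_{1,j_1}t_{2,j_2}\cdots t_{k,j_k}.
\]
These $m^k$ monomials are linearly independent in $\mathbb F_2^{\cT}$. Order their indices lexicographically, with $j_1$ most significant.

A \emph{code triple} $(j,y,z)$ consists of a uniform index $j\in[m]^k$, an independent uniform bit $y$, and a uniform element
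\[
z\in y\chi_j+\operatorname{span}_{\mathbb F_2}\{\chi_{j'}:j'<j\}.
\]
Each $j$ defines a task, namely to recover $y$ from $z$. Our inputs will always contain the constant $1$ and the $mk$ indicators $\mathbf 1[j_i=a]$, up to a common scale. We call these the \emph{side features}. One network of norm $O(m6^k)$ solves all $m^k$ tasks.

\begin{lemma}\label{lem:tree}
Suppose that members of $V_0\cF_l$ compute the side features on all inputs considered, and compute all bits $z(t)$ on a subset of good inputs. Let $L\ge l+mk+1$ and $V=5m6^kV_0$. Then some member of $V\cF_L$ takes values in $[0,1]$ on all inputs considered and equals $y$ on the good ones. The same holds for the classes $\cB_l$.
\end{lemma}

\begin{proof}
Say that $f$ has depth $l$ and norm $U$ if $f\in U\cF_l$. At a fixed depth, norms obey the triangle inequality. Applying $\sigma$ adds one to the depth and keeps the norm. In particular, non-negative values can be carried to any greater depth for free.

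All monomials of $z$ have first index at most $j_1$, so
\[
z(t)=\sum_{a\le j_1}t_{1,a}\,z_a(t_2,\dots,t_k)\pmod 2.
\]
Here $z_{j_1}$ has the same form as $z$, with index $(j_2,\dots,j_k)$ and the same $y$. When $k=1$ it equals $y$. It suffices to compute $z_{j_1}$ from $z$ and to repeat this step $k$ times.

Fix $t_2,\dots,t_k$. Let $v(\tau)=z(\tau,t_2,\dots,t_k)$ for $\tau\in\{0,1\}^m$, and let $\beta=z_{j_1}(t_2,\dots,t_k)$ be the bit we want. Set $A(\tau)=v(\tau)$ on strings of length $m$. For $a=m,\dots,1$ and strings $\tau$ of length $a-1$, set
\[
A(\tau)=\sigma\Big(\frac{A(\tau0)+A(\tau1)}2-\frac12\mathbf 1[j_1=a]\Big).
\]
The same recursion without the indicator computes the mean $\bar v$ of $v$.

The value $v(\tau)$ depends only on the first $j_1$ bits of $\tau$, so $A$ equals this value on strings of length $j_1$. Consider two such strings that differ in the last bit. If $\beta=0$, their values agree and their parent gets half of the common value. If $\beta=1$, their values are $0$ and $1$, and their parent gets $0$. The remaining levels only average. Thus $A(\emptyset)=\bar v/2$ if $\beta=0$, while $A(\emptyset)=0$ and $\bar v=1/2$ if $\beta=1$. In both cases
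\[
\beta=2\bar v-4A(\emptyset).
\]

If the bits $v(\tau)$ have norm $U$, then $A(\emptyset)$ has norm $U+mV_0/2$, and $\beta$ has norm $6U+2mV_0$. The depth grows by $m$. After $k$ steps we obtain a function $f$ of norm at most $6^k(m+1)V_0$ that equals $y$ on good inputs. Output $\sigma(f)-\sigma(f-1)$, carried to depth $L$.
\end{proof}

In both constructions below, $W$ is drawn once. Each record comes from a fresh code triple. Its input holds the side features and a noisy encoding of $z$ that depends on $W$. Its label is $y/V$. We will check two properties, with probabilities taken over $W$ as well.

\begin{enumerate}
\item[(P1)] A network of depth $L$ and norm $V$, depending only on $W$ and with values in $[0,1]$, outputs $y$ on a fresh record with probability at least $0.99$.
\item[(P2)] No $(\eps,\delta)$-DP learner with finite range predicts $y$ on a fresh record with probability more than $2/3$.
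\end{enumerate}

\begin{lemma}\label{lem:red}
Under (P1) and (P2), every $(\eps,\delta)$-DP learner has excess risk at least $1/(7V)$ for some $W$.
\end{lemma}

\begin{proof}
Threshold the learner's predictor at $1/(2V)$ to obtain a classifier. Let $\mu$ be the marginal law of the input. Our encodings add standard Gaussian noise before applying a fixed map, so the law of the input given $W$ is absolutely continuous with respect to $\mu$.

Choose a sequence of classifiers that is dense, in $L_1(\mu)$, among all classifiers. Replace the output by the nearest of the first $i$ of them. This post-processing has finite range, and by dominated convergence its error tends to the original error as $i\to\infty$. By (P2), the original error is at least $1/3$.

Each error costs at least $1/(2V)$, so the learner's risk, averaged over $W$, is at least $1/(6V)$. By (P1), the average optimal risk is at most $0.01/V$.
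\end{proof}

\subsection{Binary inputs}\label{sec:bin}

\begin{proof}[Proof of Theorem~\ref{thm:bin}]
Let $k=\lceil\sqrt{\log(n\eps)}\rceil$ and $m=\lceil(10n\eps)^{2/k}\rceil$, so that $m^k\ge100(n\eps)^2$. Let $d=1600T$. The parameter $W$ consists of independent standard Gaussian vectors $W_t\in\RR^d$ for $t\in\cT$. A record with triple $(j,y,z)$ uses fresh standard Gaussian noise to form
\[
x_t=(-1)^{z(t)}W_t+Z_t.
\]
Its input consists of the side features and the bits $\mathbf 1[x_{t,r}>0]$.

\emph{Property (P1).} Consider $\phi_t=-\frac2d\sum_r\sign(W_{t,r})\sign(x_{t,r})$. This is a linear function of the input whose weights have $\ell_1$ norm at most $6$. A standard Gaussian keeps its sign with probability $3/4$ when an independent one is added. So, given $z$, the variable $\phi_t$ has mean $2z(t)-1$ and variance at most $4/d$. By Chebyshev's inequality, with probability at least $0.99$ every $\phi_t$ is within $1/2$ of its mean. Then
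\begin{equation}\label{eq:bit}
z(t)=\sigma(\phi_t+\tfrac12)-\sigma(\phi_t-\tfrac12).
\end{equation}
Lemma~\ref{lem:tree} gives (P1) with $V=O(m6^k)$ for every $L\ge mk+3$.

\emph{Property (P2).} Given the training triples, the learner is a private function of the Gaussian vectors $x$. The matrices $A_i$ are diagonal with entries $\pm1$. Lemma~\ref{lem:info} gives
\[
I(W;\tM)\le1+3(n\eps)^2\le0.04\,m^k.
\]

Generate $W$ as $W_t=(-1)^{w(t)}W'_t$, where $w\in\mathbb F_2^{\cT}$ is uniform and $W'$ is an independent standard Gaussian. Extend the monomials $\chi_j$ to an ordered basis of $\mathbb F_2^{\cT}$, placing the new vectors last. Let $a_j$ be the coefficient of $\chi_j$ in $w$, and let $a_{>j}$ denote all later coefficients.

A fresh input with index $j$ is a function of $z+w$, $W'$ and independent noise. The coefficients of $z+w$ before position $j$ are uniform and independent of all else. The remaining ones are $a_j+y$ and $a_{>j}$. The bit $y$ is uniform and independent of $(\tM,W',w)$. So for each fixed $j$,
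\[
I(y;\tM,x)\le I(y;a_j+y\mid\tM,W',a_{>j})=I(a_j;\tM\mid W',a_{>j}).
\]
By the chain rule, the right-hand sides sum over $j$ to at most $I(w,W';\tM)=I(W;\tM)$. Their average is thus at most $0.04$. By Pinsker's inequality, and allowing for $\tM\ne M$, the learner succeeds with probability at most $1/2+\sqrt{0.02}+0.01<2/3$.

The construction uses $1+mk+1600T^2$ coordinates. The logarithm of this number, the depth $mk+3$ and the norm $V$ are all $\exp(O(\sqrt{\log(n\eps)}))$. Apply Lemma~\ref{lem:red}.
\end{proof}

\subsection{Euclidean inputs}\label{sec:euc}

Rescaling the binary construction to the unit ball would increase the norm of the network by a factor of order $\sqrt T$, which destroys the gain. We instead superimpose all bits on the same coordinates, each with a small amplitude $\eta$. The norm of the network grows by $1/\eta$, so we must show that each task now needs $1/\eta^2$ units of information.

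The key step is the following lemma. For a weak signal, a summary of $W$ with little information can be simulated by a linear measurement with little energy.

\begin{lemma}\label{lem:lin}
Let $W\in\RR^{N\times d}$ be standard Gaussian, and let $\tM$ have finite range with $I(W;\tM)\le\iota$. There is a random matrix $\Gamma$, jointly distributed with $\tM$, such that $\E\|\Gamma\|_F^2\le2\iota$ and the following holds. For every $u\in\RR^N$ and an independent standard Gaussian $Z\in\RR^d$, the pairs
\[
(\tM,\ W^\top u+Z)\qquad\text{and}\qquad\big(\tM,\ \Gamma^\top u+\sqrt{1+\|u\|^2}\,Z\big)
\]
are within total variation distance $\|u\|^2\sqrt{2\iota}$.
\end{lemma}

\begin{proof}
Condition on $\tM=o$, and let $\iota_o$ be the KL divergence of the conditional law of $W$ from the standard Gaussian. The average of $\iota_o$ is at most $\iota$. By Lemma~\ref{lem:gauss}(b), we can write $W=B+\Gamma$ with $B$ standard Gaussian and $\E\|\Gamma\|_F^2\le2\iota_o$.

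Split $Z=Z_1+Z_2$ into independent Gaussians, each with variance $1/2$ per coordinate. Put $X=\Gamma^\top u+Z_1$ and $Y=B^\top u+Z_2$, so that $X+Y=W^\top u+Z$. Comparing the conditional law of $X$ with the law of $Z_1$ gives
\[
I(X;B^\top u)\le I(X;\Gamma,B)\le\E\|\Gamma^\top u\|^2\le2\iota_o\|u\|^2.
\]
The vector $Y$ is a noisy copy of the Gaussian $B^\top u$, with squared correlation $\|u\|^2/(\|u\|^2+1/2)\le2\|u\|^2$. By Lemma~\ref{lem:gauss}(c), $I(X;Y)\le4\iota_o\|u\|^4$.

By Pinsker's inequality, replacing $Y$ with an independent copy changes the law of $X+Y$ by at most $\|u\|^2\sqrt{2\iota_o}$. After the replacement, $X+Y$ has the law of $\Gamma^\top u+\sqrt{1+\|u\|^2}Z$. Average over $o$, using Jensen's inequality.
\end{proof}

To prevent a linear measurement from combining many bits cheaply, we represent each bit as a parity.

\begin{lemma}\label{lem:par}
Let $v_1,\dots,v_b\in\RR^d$ satisfy $\sum_r\|v_r\|^2\le1/4$, and let $Z$ be standard Gaussian. Draw uniform signs $\xi_1,\dots,\xi_b$ conditioned on their product. The two resulting laws of $\sum_r\xi_rv_r+Z$ are within total variation distance $2^{-b}$.
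\end{lemma}

\begin{proof}
Split $Z$ into $b$ independent Gaussians $Z_r$ with variance $1/b$ per coordinate, and reveal every $\xi_rv_r+Z_r$. Let $\mu_r^\pm$ be its law when $\xi_r=\pm1$. These two laws are within distance $\sqrt b\,\|v_r\|$. The two joint laws differ by the signed measure $\pm2^{1-b}\bigotimes_r(\mu_r^+-\mu_r^-)$. Their distance is therefore at most $\prod_r\sqrt b\,\|v_r\|$, which is at most $(\sum_r\|v_r\|^2)^{b/2}$ by the AM--GM inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euc}]
\emph{Parameters.} Let $m=18^4$, $b=mk+7$ and $N=bT$, so that $m^k\le N\le2^{2mk}$. Write $\Xi=\min\{2^L,s,n\eps\}$, and choose the largest $k$ with $N^6\le\Xi$. For large $C$ we have $k\ge1$. Also $L\ge mk+4$, and maximality gives $2^k\ge\frac12\Xi^{1/(12m)}$. Set
\[
G=\Big\lfloor\frac{n\eps}{N^4}\Big\rfloor,\qquad
\nu=\frac{n\eps}G\in[N^4,2N^4],\qquad
\eta^2=\frac{m^{k/2}}{100\,\nu},\qquad
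d=\Big\lceil\frac{10^4N}{\eta^2}\Big\rceil.
\]
Then $N\eta^2\le1$ and $1+mk+d\le N^6$.

\emph{The distribution.} The parameter consists of independent standard Gaussian matrices $W^1,\dots,W^G\in\RR^{N\times d}$, with rows indexed by $\cT\times[b]$. A record draws a code triple $(j,y,z)$ and a uniform group $g\in[G]$. It then draws $u\in\{\pm\eta\}^{\cT\times[b]}$ uniformly, subject to the number of positive entries in each block $u_t$ having parity $z(t)$. Finally it forms
\[
x=(W^g)^\top u+Z,
\]
with fresh standard Gaussian noise $Z$. Its input is
\[
\frac1{\sqrt{k+5}}\Big(1,\ e_{j_1},\dots,e_{j_k},\ e_g\otimes\frac x{\sqrt d}\Big),
\]
where $x$ is replaced by $0$ if $\|x\|^2>4d$. This vector lies in the unit ball and has at most $1+k+d\le s$ non-zero entries. Its dimension is at most $GN^6\le n^2$.

\emph{Property (P1).} Let $\phi_{t,r}=\langle W^g_{t,r},x\rangle/(d\eta)$. Given $u$, it has mean $u_{t,r}/\eta=\pm1$ and variance $(1+\|u\|^2+\eta^2)/(d\eta^2)\le3/(d\eta^2)$. By Chebyshev's inequality and a union bound, the following hold together with probability at least $0.99$:
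\[
\|x\|^2\le4d,\qquad\max_{t,r}|\phi_{t,r}-u_{t,r}/\eta|\le\tfrac12,\qquad\max_{t,r}\sum_{g'}\|W^{g'}_{t,r}\|^2\le4Gd.
\]
If the third condition fails, we use the zero network. Otherwise, concatenate the rows $W^{g'}_{t,r}$ over all groups and rescale. This gives a linear function of the input, with norm at most $2\sqrt{(k+5)G}/\eta$, that equals $\phi_{t,r}$ under the first condition.

Under the second condition, the formula in~\eqref{eq:bit} recovers each bit $\mathbf 1[u_{t,r}>0]$. If $S$ is the sum of these bits over block $t$, then
\[
z(t)=\sigma(S)+2\sum_{i=1}^{b-1}(-1)^i\sigma(S-i).
\]
So $z(t)$ has depth $3$ and norm $O(b^2\sqrt{kG}/\eta)$. Now $m$ is a constant and $\eta/\sqrt G=18^k/(10\sqrt{n\eps})$. Lemma~\ref{lem:tree} gives (P1) with
\begin{equation}\label{eq:V}
V=O\big(k^{5/2}3^{-k}\sqrt{n\eps}\big)=O\big(2^{-k}\sqrt{n\eps}\big).
\end{equation}

\emph{Property (P2).} Fix the group $g$ of the fresh record. We proceed in four steps.

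\emph{Step 1: bound the information.} Let $n_g$ be the number of training records in group $g$. It is binomial with mean $\bar n=n/G\ge N^4$. Since $b\ge3$, the entries of $u$ are uncorrelated and have mean zero. Bounding the off-diagonal part by its Frobenius norm gives
\[
\E\Big[\Big\|\sum_{i\text{ in group }g}u_iu_i^\top\Big\|\ \Big|\ n_g\Big]\le\eta^2\big(n_g+N\sqrt{n_g}\big),
\]
where $u_i$ is the vector $u$ of the $i$th record. Also $\E n_g^2\le\bar n^2+\bar n$ and $\E n_g^{3/2}\le\sqrt2\,\bar n^{3/2}$, so $\E[n_g^2+Nn_g^{3/2}]\le2\bar n^2$.

Apply Lemma~\ref{lem:info} to $W^g$ and the maps $A_i\colon W\mapsto W^\top u_i$. The auxiliary randomness consists of all groups, triples and vectors $u_i$ in the training set, together with the records outside group $g$. We obtain
\[
I(W^g;\tM)\le1+6\nu^2\eta^2\le7\nu^2\eta^2=:\iota.
\]
Using $\tM$ in place of $M$ changes the success probability by at most $0.01$.

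\emph{Step 2: pass to a linear measurement.} By Lemma~\ref{lem:lin}, we may replace the fresh vector $x$ with
\[
x'=\Gamma^\top u+\sqrt{1+N\eta^2}\,Z,
\]
where $(\tM,\Gamma)$ is independent of the fresh $(j,y,z,u,Z)$. The success probability changes by at most
\[
N\eta^2\sqrt{2\iota}\le4N\nu\eta^3=\frac{4Nm^{3k/4}}{1000\sqrt\nu}\le0.004.
\]

\emph{Step 3: pass to a few bits.} Let $\Gamma_t$ be the $b$ rows of $\Gamma$ in block $t$, and let $Q=\{t:\eta^2\|\Gamma_t\|_F^2>1/4\}$. Then
\[
\E|Q|\le8\eta^2\iota=56\,\nu^2\eta^4\le0.006\,m^k.
\]
Given $(\tM,\Gamma,j,y,z)$, the blocks $u_t$ are independent. For $t\notin Q$, Lemma~\ref{lem:par} shows that changing the parity of block $t$ changes the law of $x'$ by at most $2^{-b}$. Set all these parities to zero, one at a time. The total change is at most $T2^{-b}=1/128$. The prediction now depends only on $(\tM,\Gamma,j,z|_Q)$ and independent randomness.

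\emph{Step 4: count the tasks.} Suppose that $\chi_j|_Q$ lies in the span of $\{\chi_{j'}|_Q:j'<j\}$. Then $z|_Q$ is uniform on that span for both values of $y$, and the prediction is right with probability $1/2$. Every other $j$ increases the dimension of a subspace of $\mathbb F_2^Q$, so there are at most $|Q|$ of them. Since $j$ is uniform and independent of $Q$, the success probability is at most $1/2+\E|Q|/m^k$.

The learner therefore succeeds with probability at most $0.5+0.006+1/128+0.004+0.01<2/3$, which is (P2). By Lemma~\ref{lem:red} and~\eqref{eq:V}, its excess risk is $\Omega(2^k/\sqrt{n\eps})=\Omega(\Xi^{1/(12m)}/\sqrt{n\eps})$.
\end{proof}

\paragraph{Remark II:} Corollary~\ref{cor:main} says exactly when the exponent $1/2$ survives privacy, but not what replaces it otherwise. The constant $c$ in Theorem~\ref{thm:euc} is very small, and we do not know its best value. The lower bounds concern the path norm, and do not apply to the smaller class defined by a product of Frobenius norms. Algorithm~\ref{alg} is not computationally efficient.

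\begin{thebibliography}{MNSW98}\small

\bibitem[ABG+22]{ABG22} R. Arora, R. Bassily, C. Guzm\'an, M. Menart, and E. Ullah. Differentially private generalized linear models revisited. \emph{NeurIPS}, 2022.

\bibitem[ACG+16]{ACG16} M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. \emph{CCS}, 2016.

\bibitem[ALMM19]{ALMM19} N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. \emph{STOC}, 2019.

\bibitem[BBNS19]{BBNS19} J. B{\l}asiok, M. Bun, A. Nikolov, and T. Steinke. Towards instance-optimal private query release. \emph{SODA}, 2019.

\bibitem[BGL14]{BGL14} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[BMS22a]{BMS22a} R. Bassily, M. Mohri, and A. T. Suresh. Differentially private learning with margin guarantees. \emph{NeurIPS}, 2022.

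\bibitem[BMS22b]{BMS22b} R. Bassily, M. Mohri, and A. T. Suresh. Open problem: Better differentially private learning algorithms with margin guarantees. \emph{COLT}, 2022.

\bibitem[BNS19]{BNS19} A. Beimel, K. Nissim, and U. Stemmer. Characterizing the sample complexity of pure private learners. \emph{JMLR}, 2019.

\bibitem[CWZ21]{CWZ21} T. T. Cai, Y. Wang, and L. Zhang. The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy. \emph{Annals of Statistics}, 2021.

\bibitem[DMNS06]{DMNS06} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.

\bibitem[DSS+15]{DSS15} C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.

\bibitem[FX15]{FX15} V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. \emph{SIAM Journal on Computing}, 2015.

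\bibitem[GGK+24]{GGK24} B. Ghazi, C. Guzm\'an, P. Kamath, R. Kumar, and P. Manurangsi. Differentially private optimization with sparse gradients. arXiv:2404.10881, 2024.

\bibitem[GHK+23]{GHK23} B. Ghazi, Y. Huang, P. Kamath, R. Kumar, P. Manurangsi, A. Sinha, and C. Zhang. Sparsity-preserving differentially private training of large embedding models. \emph{NeurIPS}, 2023.

\bibitem[Gil08]{Gil08} M. B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 2008.

\bibitem[Gro75]{Gro75} L. Gross. Logarithmic Sobolev inequalities. \emph{American Journal of Mathematics}, 1975.

\bibitem[GRS18]{GRS18} N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018. arXiv:1712.06541.

\bibitem[HLPS19]{HLPS19} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. \emph{STOC}, 2019.

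\bibitem[JT14]{JT14} P. Jain and A. Thakurta. (Near) dimension independent risk bounds for differentially private learning. \emph{ICML}, 2014.

\bibitem[KLN+11]{KLN11} S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? \emph{SIAM Journal on Computing}, 2011.

\bibitem[LT91]{LT91} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[MNSW98]{MNSW98} P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. \emph{JCSS}, 1998.

\bibitem[MT07]{MT07} F. McSherry and K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.

\bibitem[MY16]{MY16} S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. \emph{Journal of the ACM}, 2016.

\bibitem[NTS15]{NTS15} B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. \emph{COLT}, 2015.

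\bibitem[Sep26]{RG26} Separating online and private learnability using random graphs. arXiv:2612.36889, 2026.

\bibitem[ST26]{ST26} U. Stemmer and E. Tsfadia. Refuting the log-star conjecture for private learning. arXiv:2611.39890, 2026.

\bibitem[Tal96]{Tal96} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis}, 1996.

\bibitem[WDL+09]{WDL09} K. Weinberger, A. Dasgupta, J. Langford, A. Smola, and J. Attenberg. Feature hashing for large scale multitask learning. \emph{ICML}, 2009.

\bibitem[ZMH21]{ZMH21} H. Zhang, I. Mironov, and M. Hejazinia. Wide network learning with differential privacy. arXiv:2103.01294, 2021.

\end{thebibliography}

\appendix

\section{Proof of the first bound in Lemma~\ref{lem:rad}}\label{app:rad}

We follow~\cite{GRS18}. Let $\Phi_l=\sup_{f\in\cF_l}\sum_i\xi_if(x_i)$, so that $\Phi_{l+1}=\sup_{f\in\cF_l}|\sum_i\xi_i\sigma(f(x_i))|$. The contraction inequality~\cite[(4.20)]{LT91} states that, for convex increasing $G$, we have $\E\,G(\sup_f\sum_i\xi_i\sigma(f(x_i)))\le\E\,G(\Phi_l)$. Together with $e^{|t|}\le e^t+e^{-t}$, this gives $\E e^{\lambda\Phi_{l+1}}\le2\,\E e^{\lambda\Phi_l}$ for $\lambda>0$.

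The variable $\Phi_1=\|\sum_i\xi_ix_i\|$ has mean at most $\sqrt n$, and changes by at most $2$ when one sign flips. Hence $\E e^{\lambda\Phi_1}\le e^{\lambda\sqrt n+\lambda^2n/2}$. By Jensen's inequality, $\E\Phi_L\le\sqrt n+\lambda n/2+(L\log2)/\lambda$. Take $\lambda=\sqrt{L/n}$. \qed

\section{Proof of Lemma~\ref{lem:mlmc}}\label{app:mlmc}

Let $K_l=3(10^4/\theta^2)^{l-1}$. We prove by induction that, for every $r\in(0,1]$, the class $\cF_l$ has a sketch of length $K_lr^{-2-\theta}$ with the stronger guarantee $\E(\hat f(x)-f(x))^2\le r^2$.

For $f(x)=\langle w,x\rangle$, let the seed be a standard Gaussian vector $Z$. Send a random sign $\xi$ with conditional mean $\|w\|\sign\langle w,Z\rangle$. The estimate $\sqrt{\pi/2}\,\xi\langle Z,x\rangle$ is unbiased and has second moment at most $\pi/2$. Averaging $\lceil\pi/(2r^2)\rceil\le3/r^2$ independent copies proves the case $l=1$.

Now let $f=\sum_va_v\,\sigma\circ f_v$ with $f_v\in\cF_l$. By adding the zero function, we may assume $\sum_v|a_v|=1$. Let $\hat f_{v,i}$ be the decoded sketch of $f_v$ at accuracy $2^{-i}$, with $\hat f_{v,0}=0$. To produce a \emph{level-$i$ sample}, the encoder draws $v$ with probability $|a_v|$. It sends the sign of $a_v$ and, using fresh seeds, the sketches of $f_v$ at levels $i$ and $i-1$. The decoder computes
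\[
Y_i=\sign(a_v)\big(\sigma(\hat f_{v,i}(x))-\sigma(\hat f_{v,i-1}(x))\big).
\]
Such a sample has length at most $3K_l2^{(2+\theta)i}$ and satisfies $\E Y_i^2\le9\cdot4^{-i}$. The means telescope, so $|\sum_{i=1}^t\E Y_i-f(x)|\le2^{-t}$.

Let $t$ be the least integer with $2^{1-t}\le r$, so that $2^t\le4/r$. For each $i\in[t]$, average
\[
m_i=\big\lceil12\,\theta^{-1}2^{(2+\theta/2)(t-i)}\big\rceil
\]
independent level-$i$ samples, and add the averages. Since $\sum_{j\ge0}2^{-\theta j/2}\le4/\theta$, the variance is at most $\sum_i9\cdot4^{-i}/m_i\le3\cdot4^{-t}$. The mean squared error is thus at most $4^{1-t}\le r^2$. The total length is at most
\[
\sum_{i=1}^t3K_l\,m_i\,2^{(2+\theta)i}
\le\frac{39K_l}\theta\,2^{(2+\theta)t}\sum_{i=1}^t2^{-\theta(t-i)/2}
\le\frac{156K_l}{\theta^2}\Big(\frac4r\Big)^{2+\theta}
\le K_{l+1}r^{-2-\theta}.
\]
This completes the induction. \qed

\end{document}
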